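\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rf}{\mathrm{ref}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A Simple Closed Path on $\SO$ Admits a Globally Convergent Singularity-Free Guiding Vector Field If and Only If It Is Unknotted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which smooth simple closed attitude paths can be approached from every initial attitude, and traversed without stopping, under a time-invariant $C^2$ guiding vector field on $\SO$ with no virtual coordinate. Such a field exists if and only if the path is unknotted, meaning that it is isotopic to a full turn about a fixed axis or bounds an embedded disc. First, for every unknotted path and every smooth positive progression, we construct a smooth nowhere-vanishing field with no exceptional initial conditions. The total time spent outside any tube around the path is bounded uniformly over all initial attitudes. The path is attractive but not Lyapunov stable, which is unavoidable on a compact group. Second, we prove that every $C^2$ flow on $\SO$ or on the three-sphere with a knotted periodic orbit has a second ergodic invariant measure. For a knotted path, global convergence therefore fails even in time average. This result assumes no hyperbolicity, genericity or preservation of volume. The obstruction disappears if one virtual coordinate is added, or if the progression may vanish at one point of the path.
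\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A guiding vector field assigns a body angular velocity to each attitude so that a vehicle approaches a prescribed curve and then moves along it. Ideally the field is smooth, never vanishes, and works from every initial attitude. For closed paths in Euclidean space this is impossible \cite{bhatia,yao2023}, and the singularity-free fields of \cite{yao2021} escape the obstruction by adding a virtual coordinate. Bautista Villar and Garcia de Marina \cite{source} carried that construction to $\SO$. They require convergence, path invariance and non-degeneracy, and they let the designer choose the progression along the path. Their field uses a virtual coordinate, and it is undefined where the attitude error is a half-turn.

Are these two costs necessary? The usual answer appeals to the obstruction of Bhat and Bernstein \cite{bhat}. That obstruction concerns Lyapunov stability together with convergence, and stability is not among the three requirements. The Euclidean argument does not apply either, because it produces an equilibrium, and $\SO$ carries flows without equilibria. We show that the answer depends on the knot type of the path and on nothing else.

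The first contribution is a construction for unknotted paths. There are two isotopy classes of these: the full turn about an axis, and the boundary of a disc. For the full turn, a formula that is affine in the attitude matrix suffices. For the boundary of a disc, we modify a flow with one attracting and one repelling orbit so that a single contractible orbit replaces both. In both cases every trajectory converges, and the total time spent away from the path is uniformly bounded. No continuous field that makes the path stable has either property.

The second contribution, which is the main one, is the converse. \emph{If a $C^2$ flow on $\SO$ or $\Sph^3$ has a knotted periodic orbit, then it has a recurrent trajectory whose mean distance from that orbit is positive.} Nothing is assumed about the dynamics near the orbit. This generality is needed, since an orbit that attracts everything must be degenerate. Together with the construction, the result gives a dynamical characterization of the unknot. It also shows that, for a path traversed without stopping, a virtual coordinate is needed for convergence from every attitude exactly when the path is knotted.

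The scope is that of a guidance layer: all three body rates are commanded, and the path is smooth, closed and free of self-intersections. The fields we construct do not make the path Lyapunov stable. Some trajectories that start close to it make a large excursion before they converge.

\subsection{Related works}

\textbf{Guiding vector fields on manifolds.} Topological limits on path following are studied in \cite{yao2023} for fields that make the path stable. Constructions on Lie groups appear in \cite{source,bartelt}, and \cite{akhtar} stabilizes embedded closed attitude paths locally at the torque level. Hybrid feedback \cite{mayhew} obtains global stability by switching. The present paper keeps the field smooth and static and asks only for attraction.

\textbf{Knots and periodic orbits.} Morgan \cite{morgan} and Wada \cite{wada} restricted the closed orbits of nonsingular Morse--Smale flows. On $\Sph^3$, such a flow always has two unknotted closed orbits. These are the closest earlier rigidity results that we know, and they assume that all recurrence is hyperbolic. For general flows, the plugs of Wilson \cite{wilson} and Kuperberg \cite{kuperberg} can destroy every periodic orbit except a chosen attracting knot. A knotted orbit therefore need not force a second periodic orbit. We prove that it forces a second invariant measure. Which knotted sets are local stable attractors is a different question \cite{barge}.

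\textbf{Methods.} Our construction uses a rotating trap in the manner of \cite{wilson}. The obstruction uses the cross-section criterion of Schwartzman \cite{schwartzman,fried}, which Ghys \cite{ghys} related to linking and fibered orbits. That criterion is silent when nearby trajectories do not link the orbit. We then use quasimorphisms along trajectories, as in \cite{gambaudo}, and the endpoint map of a quasigeodesic flow, as in \cite{calegari,frankel}. The new step is to show that the absence of a second measure makes this endpoint map both continuous and constant.

\subsection{Outline}
Section~\ref{sec:prelim} collects the background and states the problem. Section~\ref{sec:construction} treats unknotted paths, and Section~\ref{sec:obstruction} treats knotted ones. Section~\ref{sec:design} gives the classification and its consequences for design. Section~\ref{sec:conclusion} concludes.

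\section{Preliminaries and Problem Statement}
\label{sec:prelim}

We write $\omega^\wedge u=\omega\times u$, and $\dist$ is the rotation-angle distance. Unit quaternions identify $\SO$ with $\R\mathbb P^3=(\mathbb C^2\setminus\{0\})/\R^*$, whose double cover is $\Sph^3$. A guiding vector field is a map $\chi:\SO\to\R^3$, with closed loop
\begin{equation}\label{eq:loop}
\dot R=R\,\chi(R)^\wedge .
\end{equation}
Its flow is denoted by $\Phi_t$.

\subsection{Attitude path and progression specification}

\begin{assump}\label{as:path}
The reference $R_\rf:\R/\Z\to\SO$ is a $C^\infty$ embedding. Its image is $\cP$, and $\omega_\rf:=(R_\rf^\top R_\rf')^\vee$.
\end{assump}

\begin{assump}\label{as:nu}
The progression $\nu:\R/\Z\to\R$ is $C^\infty$ and positive.
\end{assump}

\begin{defn}\label{def:unknot}
A simple closed curve in $\SO$ is \emph{unknotted} if it bounds a smoothly embedded disc or is ambient isotopic to the \emph{full turn} $\{R:Re_3=e_3\}$. A simple closed curve in $\Sph^3$ is unknotted if it bounds a smoothly embedded disc. All other simple closed curves are \emph{knotted}.
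\end{defn}

\subsection{Three-manifolds and quasimorphisms}

A \emph{quasimorphism} on a group is a real function $\psi$ for which $\psi(gg')-\psi(g)-\psi(g')$ is bounded. It is \emph{homogeneous} if $\psi(g^n)=n\psi(g)$ for all $n\in\Z$. The following published results are used in Section~\ref{sec:obstruction}.

\begin{enumerate}
\item[(F1)] The manifolds $\Sph^3$ and $\R\mathbb P^3$ are irreducible and contain no Klein bottle \cite{bredon}. A curve in either one whose exterior is a solid torus is unknotted \cite{bonahon}.

\item[(F2)] Let $X$ be a compact orientable irreducible $3$-manifold bounded by one torus. If $X$ is not a solid torus, its boundary is incompressible, and $X$ can be cut along incompressible tori into Seifert fibered pieces and finite-volume hyperbolic pieces, none of which is a torus times an interval. A Seifert manifold with nonempty compressible boundary is a solid torus and has at most one exceptional fiber. Fundamental groups of compact $3$-manifolds are residually finite. See \cite{afw}.

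\item[(F3)] The group of a finite-volume hyperbolic $3$-manifold is hyperbolic relative to its cusp groups. If a finitely generated group $A$ is amalgamated to a relatively hyperbolic group along a peripheral subgroup, the result is relatively hyperbolic, with $A$ replacing that subgroup \cite[Theorem 0.1]{dahmani}.

\item[(F4)] Let $G$ be hyperbolic relative to $H_1,\dots,H_n$, and let $S\subset G$ be finite. There is a finite set $\mathcal F\subset G\setminus\{1\}$ with the following property. If normal subgroups $N_i\triangleleft H_i$ avoid $\mathcal F$, then $S$ and the groups $H_i/N_i$ inject into $G/\langle\!\langle N_1,\dots,N_n\rangle\!\rangle$, and this quotient is hyperbolic relative to the $H_i/N_i$ \cite[Theorem 1.1]{osinfill}. A group that is hyperbolic relative to word-hyperbolic subgroups is word-hyperbolic. A peripheral subgroup $H$ is almost malnormal: $H\cap gHg^{-1}$ is finite for $g\notin H$ \cite{osin}.

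\item[(F5)] If $c$ belongs to a word-hyperbolic group and no positive power of $c$ is conjugate to its inverse, then some homogeneous quasimorphism is nonzero on $c$. This is \cite[Theorem A]{cf} together with Bavard duality \cite{bavard}.
\end{enumerate}

\subsection{Problem Statement}

\begin{problem}[Path following from every attitude]\label{prob}
Given $R_\rf$ and $\nu$ as in Assumptions~\ref{as:path} and~\ref{as:nu}, find a $C^2$ field $\chi$, defined on all of $\SO$, such that:
\begin{enumerate}
\item (Convergence) $\dist(\Phi_t(R),\cP)\to0$ as $t\to\infty$, for every $R\in\SO$;
\item (Invariance and progression) $\chi(R_\rf(\gamma))=\nu(\gamma)\,\omega_\rf(\gamma)$ for every $\gamma$;
\item (Non-degeneracy) $\chi$ has no zero.
\end{enumerate}
\end{problem}

We say that a solution has \emph{uniformly bounded transients} if, for every $\varepsilon>0$,
\begin{equation}\label{eq:uniform}
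\sup_{R\in\SO}\ \mathrm{Leb}\{t\in\R:\dist(\Phi_t(R),\cP)\ge\varepsilon\}<\infty .
\end{equation}

\begin{remark}\label{rem:stable}
Lyapunov stability cannot be added to Problem~\ref{prob}. By compactness, stability and convergence would force $\Phi_t(\SO)$ into a thin tube around $\cP$ for large $t$, whereas $\Phi_t$ is onto.
\end{remark}

\section{Globally convergent fields for unknotted paths}
\label{sec:construction}

\subsection{The full turn}

\begin{prop}[Full turn]\label{prop:turn}
Let $\cP=\{R:Re_3=e_3\}$, $k>0$ and $\nu_0\neq0$. The field
\begin{equation}\label{eq:turn}
\chi(R)=\big[\,-k(R_{12}+R_{21}),\ \ k(R_{11}-R_{22}),\ \ \nu_0\,\big]^\top
\end{equation}
has no zero, equals $\nu_0e_3$ on $\cP$, and makes every trajectory converge to $\cP$. The supremum in \eqref{eq:uniform} is at most $(2/k)\cot(\varepsilon/2)$ for $0<\varepsilon\le\pi$.
\end{prop}

\begin{proof}
Put $b=Re_3$. Each entry of a rotation matrix equals its cofactor, so
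\[
R^\top\big[(1-b_3)e_1+b_1(e_3-b)\big]=[\,R_{11}-R_{22},\ R_{12}+R_{21},\ 0\,]^\top .
\]
Hence $\dot b=R(\chi\times e_3)=k[(1-b_3)e_1+b_1(e_3-b)]$. This vanishes on $\cP$, where $\chi=\nu_0e_3$. Off $\cP$, the stereographic coordinate $s=(b_1,b_2)/(1-b_3)$ satisfies $\dot s=(k,0)$. Also $\|s\|=\cot(\vartheta/2)$, where $\vartheta=\dist(R,\cP)$ is the angle between $b$ and $e_3$. Thus $s$ moves along a straight line at speed $k$, which gives both the convergence and the bound.
\end{proof}

\subsection{The boundary of a disc}

We use a standard way of turning a ball into a single absorbing equilibrium.

\begin{lemma}[Collapsing a ball]\label{lem:collapse}
Let $B$ be a smooth closed ball in the interior of a manifold $N$, let $p$ be its center, and let $W$ be a smooth vector field on $N$. There are a diffeomorphism $\kappa:N\setminus B\to N\setminus\{p\}$ and a smooth function $\lambda\ge0$, vanishing only at $p$, such that:
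\begin{enumerate}
\item[(a)] $\kappa$ is the identity and $\lambda=1$ outside a prescribed neighborhood of $B$;
\item[(b)] $\kappa(x)\to p$ as $x\to B$;
\item[(c)] $\lambda\,\kappa_*W$ extends smoothly to $N$, with a zero at $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\kappa$ radial in coordinates on a slightly larger ball. Let $\beta_0,\beta_1,\dots$ be a locally finite partition of unity on $N\setminus\{p\}$ such that $\beta_0$ vanishes near $p$ and equals $1$ outside the neighborhood, and the other $\beta_j$ have compact support. Put $\lambda=\beta_0+\sum_{j\ge1}c_j\beta_j$. Choose $c_j>0$ so small that $c_j\beta_j$ and $c_j\beta_j\kappa_*W$ have $C^j$ norm at most $2^{-j}$. Both series then converge in $C^\infty$.
\end{proof}

\begin{prop}[Contractible unknot]\label{prop:disc}
There is a smooth nowhere-vanishing field on $\SO$ with a periodic orbit $\cP$ such that $\cP$ bounds an embedded disc, every trajectory converges to $\cP$, and \eqref{eq:uniform} holds. Either orientation of $\cP$ can be obtained.
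\end{prop}

\begin{proof}
\emph{Step 1: an auxiliary flow.} Let $W$ generate the flow
\[
[z_1:z_2]\longmapsto[e^{it}z_1:e^{(i-1)t}z_2]
\]
on $(\mathbb C^2\setminus\{0\})/\R^*$. It has no equilibrium. The circle $z_2=0$ is an attracting orbit, the circle $z_1=0$ is a repelling orbit, and $|z_2/z_1|$ decays like $e^{-t}$ on every other trajectory. The discs
\[
\Delta_+=\{[1:w]:|w|\le\tfrac12\},\qquad \Delta_-=\{[w:1]:|w|\le\tfrac12\}
\]
are transverse to $W$. The forward return map of $\Delta_+$ and the backward return map of $\Delta_-$ are both $w\mapsto e^{-\pi}w$. Denote their images by $\Delta_\pm'\subset\Delta_\pm$.

\emph{Step 2: a spool.} Choose a trajectory, other than the two circles, that misses $\partial\Delta_+\cup\partial\Delta_-$. Its arc from its last intersection with $\Delta_-$ to its first intersection with $\Delta_+$ has endpoints outside $\Delta_-'$ and $\Delta_+'$. Thicken this arc to a thin flow tube, the \emph{neck}, whose end discs also miss $\Delta'_\pm$. Add a short flow box just after $\Delta_+$ and another just before $\Delta_-$, and call the union $\Omega$.

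Choose polar coordinates $(r,\theta)$, $r\le5$, on each of $\Delta_\pm$ so that the ends of the neck are $\{r\le2\}$, the flow through the neck preserves $(r,\theta)$, and $\Delta'_\pm\subset\{2<r<4\}$. Adding a height $z$ that increases along the flow identifies $\Omega$ with the solid of revolution of
\[
\Omega_2=\big([0,5]\times[-2,-1]\big)\cup\big([0,2]\times[-1,1]\big)\cup\big([0,5]\times[1,2]\big)
\]
in the $(r,z)$ half-plane. Here $\Delta_\pm$ lies at $z=\pm1$, and $W=v\,\partial_z$ with $v>0$. We call $\{z=2\}$ and $\{z=-2\}$ the top and bottom \emph{lids}.

A $W$-trajectory that leaves the top lid next meets $\Omega$ in $\Delta_+'$. Indeed, it cannot meet the lower box because $|z_2/z_1|$ decreases, and it cannot meet the neck because points of the neck precede their first intersection with $\Delta_+$. Likewise, a backward trajectory from the bottom lid next meets $\Omega$ in $\Delta'_-$.

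\emph{Step 3: the new field.} Let $B$ be a smooth closed C-shaped disc in the interior of $\Omega_2$ that contains the two segments $[1,4]\times\{\pm\frac32\}$. Arrange that its center is $p=(1,0)$. Apply Lemma~\ref{lem:collapse} to $B$ and $\partial_z$, with a neighborhood compactly contained in the interior of $\Omega_2$, and put $Y=\lambda\kappa_*\partial_z$. Let $\mu(r,z)$ be smooth, supported in that neighborhood, with $\mu(p)=\pm1$. Replace $W$ on $\Omega$ by
\[
v\,(Y+\mu\,\partial_\theta).
\]
The result is smooth and has no zero. The circle $\cP$ over $p$ is a periodic orbit, oriented by the sign of $\mu(p)$, and it bounds the disc $\{r\le1,\ z=0\}$.

\emph{Step 4: convergence.} Consider a trajectory other than $\cP$, and call each maximal time interval that it spends in $\Omega$ a \emph{passage}. During a passage, its $(r,z)$ coordinates trace the image under $\kappa$ of a maximal vertical segment of $\Omega_2\setminus B$. If that segment ends on $B$, the passage is unbounded in the corresponding direction of time, and the trajectory converges to $\cP$ in that direction.

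After crossing the top lid, a trajectory reenters $\Omega$ at $z=1$ with $2<r<4$. The vertical segment from there ends on $B$, so the trajectory never leaves $\Omega$ again. Hence the top lid is crossed at most once. The same argument in backward time applies to the bottom lid. A bounded passage traces a maximal vertical segment of $\Omega_2$, and each such segment has an end on a lid. So there are at most two bounded passages, and at most four passages in all.

Every forward $W$-trajectory meets the interior of $\Omega$. By compactness, the time intervals spent outside $\Omega$ have uniformly bounded length. The last passage is therefore unbounded in forward time, and the trajectory converges to $\cP$. Finally, during a passage the function $z\circ\kappa^{-1}\in[-2,2]$ increases at the rate $v\lambda$, which is bounded below outside any neighborhood of $\cP$. This proves \eqref{eq:uniform}.
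\end{proof}

\section{The obstruction for knotted paths}
\label{sec:obstruction}

Throughout this section, $\cM$ is $\Sph^3$ or $\SO$, and $\cP$ is a periodic orbit of a $C^2$ vector field on $\cM$. We may take $\cP$ to be smooth: it is of class $C^3$, and a $C^3$ change of coordinates keeps the field $C^2$.

\subsection{The flow on the exterior}

In tubular coordinates $(\gamma,u)\in\R/\Z\times\R^2$ around $\cP$, the transverse equation has the form $\dot u=A(\gamma,u)u$ with $A$ of class $C^1$. Write $u$ in polar coordinates and allow the radius to be zero. This replaces $\cP$ by a torus $T$ and replaces $\cM$ by a compact manifold $X$ with boundary $T$, the \emph{exterior} of $\cP$. The field extends to a $C^1$ field on $X$ tangent to $T$. We write $\Phi_t$ for its flow and for the lifts of that flow to covering spaces. Put $\Gamma=\pi_1(X)$ and $\Pi=\pi_1(T)\cong\Z^2$, and regard elements of $\Pi$ also as elements of $\Gamma$.

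On $T$, the flow is the suspension of a circle homeomorphism. It therefore has zero topological entropy and a \emph{rotation vector} $\rho\in\Pi\otimes\R$: in the universal cover of $T$, every trajectory has displacement $t\rho+O(1)$, uniformly. Since $\dot\gamma>0$ on $T$, the vector $\rho$ is not a multiple of the meridian.

We shall derive a contradiction from the following hypothesis.

\begin{enumerate}
\item[(U)] Every invariant probability measure on $X$ is supported on $\Lambda$. Here either $\Lambda=T$, or $\Lambda=T\cup\cP'$, where $\cP'$ is a periodic orbit in the interior of $X$ that is freely homotopic to an element of $\Pi$ which is a positive multiple of $\rho$.
\end{enumerate}
The second form of $\Lambda$ is needed for one passage to the double cover.

Fix a metric on $X$ and lift it to the universal cover $\tilde X$. A relatively compact fundamental domain gives an equivariant map $g:\tilde X\to\Gamma$. For pairs $\tilde x,\tilde y$ at distance at most a given constant, the elements $g(\tilde x)^{-1}g(\tilde y)$ lie in a finite set. Define
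\[
G(x,t):=g(\tilde x)^{-1}g(\Phi_t\tilde x)\in\Gamma .
\]
This does not depend on the lift $\tilde x$ of $x$, and $G(x,t+s)=G(x,t)\,G(\Phi_tx,s)$.

Call a quasimorphism $\psi$ on $\Gamma$ \emph{positive} if its restriction to $\Pi$ is a homomorphism whose linear extension satisfies $\psi(\rho)>0$.

\begin{lemma}[Uniform progress]\label{lem:progress}
Assume (U), and let $\psi$ be a positive quasimorphism. There are $c_0,C_0>0$ such that $\psi(G(x,t))\ge c_0t-C_0$ for all $x\in X$ and $t\ge0$.
\end{lemma}

\begin{proof}
Put $F(x,t)=\psi(G(x,t))$. It is bounded when $t$ is bounded. There is a constant $D$ such that
\[
|F(x,t+s)-F(x,t)-F(\Phi_tx,s)|\le D,
\]
and such that $|F(x,t)-F(y,t)|\le D$ whenever $t$ is fixed and $y$ is close enough to $x$. The second property holds because $G(x,t)$ and $G(y,t)$ then differ by left and right factors from a finite set independent of $t$.

For $x\in\Lambda$, the element $G(x,t)$ equals, up to factors from a finite set, an element of $\Pi$ at bounded distance from $t$ times a fixed positive multiple of $\rho$. So $F(x,t)\to\infty$ uniformly on $\Lambda$. Choose $\tau>0$ with $F(\cdot,\tau)\ge2D+2$ on $\Lambda$. Then $F(\cdot,\tau)\ge D+2$ on an open neighborhood $O$ of $\Lambda$.

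The fraction of the points $\Phi_{i\tau}x$, $0\le i<n$, that lie outside $O$ tends to zero uniformly in $x$. Otherwise, a limit of empirical measures would be $\Phi_\tau$-invariant and would charge the closed set $X\setminus O$. Its average over $[0,\tau]$ would contradict (U). Hence, for all large $n$ and all $x$,
\[
F(x,n\tau)\ge\sum_{i<n}\big(F(\Phi_{i\tau}x,\tau)-D\big)\ge n .
\]
The claim follows.
\end{proof}

\subsection{Two obstructions}

The first obstruction applies when trajectories near the path advance in a negatively curved space. For quasigeodesics and visual metrics, see \cite[Chapter III.H]{bh}.

\begin{lemma}[Endpoints]\label{lem:endpoints}
Let $H$ be a simplicial tree or the Cayley graph of a word-hyperbolic group, with base point $o$. Suppose that $\Gamma$ acts on $H$ by isometries without fixing a point of the boundary $\partial H$. Suppose also that a positive quasimorphism satisfies $|\psi(a)|\le C\,d_H(o,ao)+C$ for all $a\in\Gamma$ and some $C$. Then (U) fails.
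\end{lemma}

\begin{proof}
Assume (U), and consider the rays $t\mapsto g(\Phi_t\tilde x)o$ in $H$. The distance between the points at times $t$ and $t+s$ is $d_H(o,G(\Phi_tx,s)o)$. It is bounded above by an affine function of $s$, because the speed on $X$ is bounded. It is bounded below by an increasing affine function of $s$, by Lemma~\ref{lem:progress}. So the rays are quasigeodesics with uniform constants. Their endpoints define an equivariant map $e:\tilde X\to\partial H$.

Let $Q\subset\tilde X$ be compact and connected, and give $\partial H$ a visual metric $d_\infty$. If $\tilde x,\tilde y\in Q$ and $d(\Phi_t\tilde x,\Phi_t\tilde y)\le1$, then the two rays are a bounded distance apart at time $t$, when their distance from $o$ is at least linear in $t$. Stability of quasigeodesics gives
\begin{equation}\label{eq:visual}
d_\infty\big(e(\tilde x),e(\tilde y)\big)\le C_Q\exp(-\beta t),
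\end{equation}
with constants $C_Q,\beta>0$ independent of $t$. In particular, $e$ is continuous.

The flow on $\Lambda$ has zero entropy. By (U) and the variational principle \cite{walters}, so does the flow on $X$. Thus, for every $\varepsilon>0$, we can cover $X$ by $\exp(o(t))$ sets within each of which trajectories stay $\varepsilon$-close during $[0,t]$. For small $\varepsilon$, lifts that start $\varepsilon$-close also stay $\varepsilon$-close, by continuity. Since $Q$ is covered by finitely many sets of diameter $\varepsilon$, estimate \eqref{eq:visual} shows that $e(Q)$ is covered by $\exp(o(t))$ sets of diameter at most $C_Q\exp(-\beta t)$.

The set $e(Q)$ is connected, so its diameter is at most the sum of these diameters. That sum tends to zero. Hence $e$ is constant on each $Q$, and therefore on $\tilde X$. By equivariance its value is fixed by $\Gamma$, a contradiction.
\end{proof}

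The second obstruction applies when trajectories near the path follow the fibers of a Seifert piece. The group $H_1(X;\Z)$ has rank one, so there is an epimorphism $\ell:\Gamma\to\Z$, unique up to sign.

\begin{lemma}[Exceptional fiber]\label{lem:fiber}
Suppose that a properly embedded annulus splits $X$ into a solid torus $V$ with core $c$ and a connected manifold $X'$. Suppose that its boundary curves represent a primitive class $h\in\Pi$, with $h=c^\alpha$ in $\pi_1(V)$ for some $\alpha\ge2$, and that $\rho$ is a positive multiple of $h$. Write $\ell(\pi_1X')=d\,\Z$ with $d\ge0$.
\begin{enumerate}
\item[(a)] If $d\ne1$, then (U) fails.
\item[(b)] If $d=1$, then $\alpha\le|H_1(\cM;\Z)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $j=\ell(c)$. The group $\Gamma$ is generated by $c$ and $\pi_1X'$, so $\gcd(j,d)=1$. Also $d$ divides $\ell(h)=\alpha j$, so $d\neq0$.

(a) Assume (U). Since $d>1$, we have $j\ne0$ and $d\nmid j$. Choose the sign of $\ell$ so that $j>0$. Then $\ell$ is a positive quasimorphism.

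Let $\hat X$ be the infinite cyclic cover defined by $\ell$, with deck generator $\sigma$. Choose a smooth $u:\hat X\to\R$ with $u\circ\sigma=u+1$. By Lemma~\ref{lem:progress}, there is $\tau>0$ with $u\circ\Phi_\tau\ge u+1$. Following Schwartzman, put
\[
\bar u=\frac1\tau\int_0^\tau u\circ\Phi_s\,ds .
\]
This function is $C^1$, satisfies $\bar u\circ\sigma=\bar u+1$, and has derivative at least $1/\tau$ along the flow. Hence $S=\bar u^{-1}(0)$ is a compact surface with boundary that meets each trajectory of $\hat X$ exactly once. So $\hat X\cong S\times\R$, and $\sigma$ induces a homeomorphism of $S$.

We compute the Lefschetz number of $\sigma^j$ on $H_*(\hat X;\mathbb Q)=H_*(S;\mathbb Q)$ from the Mayer--Vietoris sequence.
\begin{itemize}
\item The preimage of $V$ has $j$ contractible components, each preserved by $\sigma^j$. It contributes $j$.
\item The preimage of the annulus has $\alpha j$ contractible components, none preserved by $\sigma^j$. It contributes $0$.
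\item The preimage of $X'$ has finite-dimensional homology, by exactness. It has $d$ components, none preserved by $\sigma^j$. It contributes $0$.
\end{itemize}
The Lefschetz number is $j\ne0$, so $\sigma^j$ preserves a trajectory. This trajectory projects to a periodic orbit in $X$, some multiple of which has $\ell$-value $j$. Every periodic orbit in $\Lambda$ is homologous to a positive multiple of $h$, so its $\ell$-value is at least $\alpha j>j$. The orbit we found therefore lies outside $\Lambda$, contradicting (U).

(b) There is a homomorphism $f:H_1(X;\Z)\to\Z/\alpha$ that sends $c$ to $1$ and vanishes on $H_1(X';\Z)$. If $d=1$, the pair $(f,\ell\bmod\alpha)$ maps $H_1(X;\Z)$ onto $(\Z/\alpha)^2$. The group $H_1(\cM;\Z)$ is the quotient of $H_1(X;\Z)$ by the meridian, whose image in $(\Z/\alpha)^2$ has order at most $\alpha$. So $H_1(\cM;\Z)$ has at least $\alpha$ elements.
\end{proof}

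\subsection{Every knot meets one of the obstructions}

\begin{prop}\label{prop:knots}
Let $\cP$ be knotted. If $\cM=\Sph^3$, then (U) fails for both forms of $\Lambda$. If $\cM=\SO$, then (U) fails for $\Lambda=T$.
\end{prop}

\begin{proof}
If $X$ is irreducible, put $X_0=X$ and $\cM_0=\cM$. Otherwise, by (F1), $\cM=\SO$ and $\cP$ lies in a ball. Then $X=X_0\,\#\,\R\mathbb P^3$, where $X_0$ is the exterior of the same knot in $\cM_0=\Sph^3$. In both cases $X_0$ is irreducible, and it is not a solid torus because $\cP$ is knotted. There is an epimorphism $\Gamma\to\Gamma_0=\pi_1(X_0)$ compatible with $\Pi$. So it suffices to construct the data of Lemma~\ref{lem:endpoints} for $\Gamma_0$.

Decompose $X_0$ as in (F2), and let $Y$ be the piece containing $T$. Every torus in $\cM_0$ separates. Thus the rest of $X_0$ consists of manifolds $Z_1,\dots,Z_k$, with $k\ge0$, each bounded by one incompressible torus.

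\medskip
\emph{Case 1: $Y$ is hyperbolic.} By (F3), $\Gamma_0$ is hyperbolic relative to $\Pi$ and the groups $\pi_1Z_i$. Apply (F4), with $S$ containing $1$ and a nontrivial commutator. In each $\pi_1Z_i$, choose a normal subgroup of finite index that avoids $\mathcal F$; this is possible by residual finiteness. In $\Pi$, choose the subgroup generated by a primitive element that is not parallel to $\rho$ and is long enough for this subgroup to avoid $\mathcal F$.

The quotient $\bar\Gamma$ is a nonabelian word-hyperbolic group. The image of $\Pi$ is an almost malnormal infinite cyclic subgroup $\langle\bar c\rangle$, and the linear extension of $\Pi\to\langle\bar c\rangle\cong\Z$ is nonzero on $\rho$. By almost malnormality, no positive power of $\bar c$ is conjugate to its inverse. So (F5) gives a homogeneous quasimorphism that is nonzero on $\bar c$. After a choice of sign, its pullback is positive. Like every quasimorphism, it grows at most linearly in the word length of $\bar\Gamma$.

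A point of $\partial\bar\Gamma$ fixed by $\bar\Gamma$ would be an endpoint of $\bar c$. The stabilizer of such an endpoint contains $\langle\bar c\rangle$ with finite index, so it equals $\langle\bar c\rangle$ by almost malnormality. Since $\bar\Gamma$ is nonabelian, there is no fixed point. Lemma~\ref{lem:endpoints} applies.

\medskip
\emph{The structure of a Seifert piece.} Suppose now that $Y$ is Seifert fibered, with regular fiber $h\in\Pi$. Its base is orientable because $\cM_0$ contains no Klein bottle, and planar because every torus separates. At most one exceptional fiber has order $2$, since the fibers over an arc joining two such fibers would form a Klein bottle. Let $n$ be $k$ plus the number of exceptional fibers. Then $n\ge2$, because $Y$ is neither a solid torus nor a torus times an interval.

Cutting along vertical annuli with boundary on $T$ expresses $\Gamma_0$ as an amalgam of groups $A_1,\dots,A_n$ over the common subgroup $C=\langle h\rangle$. Each $A_i$ is either some $\pi_1Z_{i'}$ or the infinite cyclic group of an exceptional fiber. Moreover,
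\[
\Pi=\langle h,b\rangle,\qquad b=a_1\cdots a_n,
\]
where $a_i\in A_i\setminus C$ commutes with $h$. In the first situation, $a_i$ and $h$ form a basis of $\pi_1(\partial Z_{i'})$. In the second, $a_i$ generates $A_i/C$, whose order is the order of the fiber. Hence $a_i^2\in C$ for at most one index, and we may arrange that $a_1^2\notin C$.

\medskip
\emph{Case 2: $Y$ is Seifert fibered and $\rho$ is not parallel to $h$.} Write $\Gamma_0=A*_CB$, where $A=A_1$ and $B$ is generated by the other $A_i$. Then $b=aa'$, with $a=a_1$ and $a'=a_2\cdots a_n\in B\setminus C$.

We use a split quasimorphism in the manner of Rolli \cite{rolli}. The sets $aC=CaC$ and $a^{-1}C=Ca^{-1}C$ are disjoint and mutually inverse. For a reduced word in $A*_CB$, let $\psi$ be the number of its syllables in $aC$ minus the number in $a^{-1}C$. This is well defined on $\Gamma_0$, because an element determines the double cosets of its syllables.

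In a product of two reduced words, syllables cancel in pairs from mutually inverse double cosets, and then at most one pair merges. So $\psi$ is a quasimorphism with defect at most $3$. It is bounded by the number of syllables, and hence by the displacement of a base vertex in the Bass--Serre tree plus one. Also $\psi(b^mh^{m'})=m$ for all integers $m,m'$. Since $\rho$ is not parallel to $h$, one of $\pm\psi$ is positive.

The group fixes no end of the tree. Otherwise, one of the two vertex groups $A,B$ would fix the ray from its vertex through the edge $C$ to that end, and would therefore equal $C$. Lemma~\ref{lem:endpoints} applies.

\medskip
\emph{Case 3: $Y$ is Seifert fibered and $\rho$ is parallel to $h$.} Orient $h$ so that $\rho$ is a positive multiple of it. Since $h$ is not the meridian, the fibration extends to the manifold $Y'\subset\cM_0$ obtained by filling $T$, with $\cP$ as a fiber.

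We first select an exceptional fiber $c$ of $Y$, of order $\alpha$. If $k=0$, there are at least two exceptional fibers, and we take one with $\alpha\ge3$. If $k\ge1$, then $Y'$ has compressible boundary, since otherwise $\Z^2$ would inject into the finite group $\pi_1\cM_0$. By (F2), $Y'$ is a solid torus, so $k=1$. As $n\ge2$, the piece $Y$ contains an exceptional fiber $c$. It is the only one in $Y'$, so $c$ is the core of $Y'$ and $\cP$ is a regular fiber.

A vertical annulus with boundary on $T$ cuts off a fibered solid torus $V$ around $c$, as in Lemma~\ref{lem:fiber}. If $X\ne X_0$, we place the summand $\R\mathbb P^3$ in $X'$, which does not change $d$. Part (a) of that lemma finishes the proof unless $d=1$. If $d=1$, then part (b), whose proof is purely topological and applies to $X_0\subset\cM_0$, gives $\alpha\le|H_1(\cM_0;\Z)|$. This is impossible for $\cM_0=\Sph^3$. \emph{The statement for $\Sph^3$ is now proved, for both forms of $\Lambda$.}

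It remains to treat $\cM=\cM_0=\SO$ with $\Lambda=T$, $d=1$, $\alpha=2$ and $k=1$. Here $X'$ deformation retracts to $Z_1$. Suppose that $c$ were null-homologous in $\SO$. Then $\pm\ell$ would be the linking number with $\cP$. On $Z_1$ this is twice the linking number with $c$, so $d$ would be even. Hence $c$ is not null-homologous.

The preimage of $Y'$ in $\Sph^3$ is therefore a solid torus, and the lifted fibration has no exceptional fiber. The orbit $\cP$ lifts to two periodic orbits $\cP_1,\cP_2$, which are coherently oriented fibers, each isotopic to the core. The exterior of $\cP_1$ is diffeomorphic to the double cover of $Z_1$. Its boundary is incompressible, so $\cP_1$ is knotted. In this exterior, $\cP_2$ is freely homotopic to the fiber class on the boundary torus, and that class is a positive multiple of the rotation vector of $\cP_1$.

If (U) held for $\cP$, every invariant probability measure of the lifted flow would be supported on $\cP_1\cup\cP_2$. Then (U) would hold for $\cP_1\subset\Sph^3$ with $\cP'=\cP_2$. This contradicts the statement for $\Sph^3$.
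\end{proof}

\begin{theorem}[A knotted orbit forces a second measure]\label{thm:measure}
Let a $C^2$ vector field on $\Sph^3$ or $\SO$ have a knotted periodic orbit $\cP$. Then its flow has an ergodic invariant probability measure that gives $\cP$ measure zero. In particular, there is a recurrent point $x$ with
\[
\lim_{t\to\infty}\frac1t\int_0^t\dist(\Phi_sx,\cP)\,ds>0 .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:knots}, some invariant probability measure on $X$ charges $X\setminus T=\cM\setminus\cP$. Ergodic decomposition gives an ergodic measure carried by this invariant set. The last assertion follows from the theorems of Poincar\'e and Birkhoff.
\end{proof}

\section{Classification and consequences for design}
\label{sec:design}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:path} and~\ref{as:nu}, the following are equivalent.
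\begin{enumerate}
\item[(i)] The path $\cP$ is unknotted.
\item[(ii)] Problem~\ref{prob} has a $C^\infty$ solution with uniformly bounded transients.
\item[(iii)] Problem~\ref{prob} has a solution.
\item[(iv)] Some $C^2$ field has $\cP$ as a periodic orbit and satisfies $\frac1t\int_0^t\dist(\Phi_sR,\cP)\,ds\to0$ for every $R\in\SO$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Any two embedded discs are ambient isotopic. So a diffeomorphism of $\SO$ carries the periodic orbit of Proposition~\ref{prop:turn} or of Proposition~\ref{prop:disc} onto $\cP$, and we may choose the orientation of that orbit to match. Transport the field by this diffeomorphism, and multiply it by a positive smooth function that gives it the speed required on $\cP$. Both operations preserve convergence, non-degeneracy and \eqref{eq:uniform}. This proves (ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate, and (iv)$\Rightarrow$(i) is Theorem~\ref{thm:measure}.
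\end{proof}

Knotted paths occur among ordinary maneuvers. Let $R_x$ and $R_z$ denote the elementary rotations.

\begin{cor}[Regular precession]\label{cor:precession}
Let $p,q$ be coprime nonzero integers and let $0<\beta<\pi$. For the path
\[
R_\rf(\gamma)=R_z(2\pi p\gamma)\,R_x(\beta)\,R_z(2\pi q\gamma)
\]
and any $\nu$ as in Assumption~\ref{as:nu}, Problem~\ref{prob} is solvable if and only if $\big||p|-|q|\big|\le1$.
\end{cor}

\begin{proof}
The path lifts to the curve $\big(\cos\frac\beta2\,e^{i\pi(p+q)\gamma},\ \sin\frac\beta2\,e^{i\pi(p-q)\gamma}\big)$ in $\Sph^3$. Put $m=\big||p|-|q|\big|=\min(|p+q|,|p-q|)$.

If $m=0$, one coordinate is constant, and the path bounds a disc. If $m=1$, moving $\beta$ to $0$ or to $\pi$ is an isotopy to a translate of the full turn. If $m\ge3$ is odd, the preimage of the path is a nontrivial torus knot. If $m\ge2$ is even, the preimage has two components with linking number $\pm(p^2-q^2)/4\ne0$. The preimage of an unknotted path is an unknot or a two-component unlink, so the path is knotted in the last two cases.
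\end{proof}

Thus two spins per precession can be followed from every attitude, and three cannot.

\subsection{Disturbances and the inner loop}

Although the path is not stable, a solution of Problem~\ref{prob} tolerates errors in the commanded rate in the following sense.

\begin{prop}\label{prop:robust}
Let $\chi$ solve Problem~\ref{prob}, and let $\dot R=R(\chi(R)+w(t))^\wedge$ with $w$ measurable.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there are $\delta,\tau>0$ with the following property. If $\|w\|_\infty\le\delta$, then the mean of $\dist(R,\cP)$ over every time interval of length $\tau$ is at most $\varepsilon$, for every initial attitude.
\item[(b)] Choose $L$ with $\|D\Phi_t\|\le e^{L|t|}$ for all $t$. If $\|w(t)\|\le Ce^{-at}$ for some $a>L$ and some $C$, then $\dist(R(t),\cP)\to0$ for every initial attitude.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Every invariant probability measure of \eqref{eq:loop} is supported on $\cP$. As in Lemma~\ref{lem:progress}, the time averages of $\dist(\cdot,\cP)$ therefore tend to zero uniformly. Fix $\tau$ for which they are at most $\varepsilon/2$, and choose $\delta$ by Gronwall's inequality on intervals of length $\tau$.

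(b) For fixed $t$, the curve $s\mapsto\Phi_{t-s}(R(s))$, $s\ge t$, has speed at most $Ce^{L(s-t)-as}$. It converges to $\Phi_t(R_\infty)$, where $R_\infty$ is its limit for $t=0$. Hence $\dist(R(t),\Phi_t(R_\infty))\le Ce^{-at}/(a-L)$, and $\Phi_t(R_\infty)$ converges to $\cP$.
\end{proof}

Part (a) shows that small errors cannot hold the vehicle away from the path. Part (b) shows that an inner loop whose rate error decays fast enough preserves convergence from every state.

\subsection{Two ways around a knot}

The next proposition is elementary. It shows that Theorem~\ref{thm:main} needs both the absence of a virtual coordinate and the positivity of the progression.

\begin{prop}\label{prop:around}
Let $R_\rf$ satisfy Assumption~\ref{as:path}, with any knot type.
\begin{enumerate}
\item[(a)] For every $\nu$ as in Assumption~\ref{as:nu}, there is a smooth nowhere-vanishing field on $\SO\times\R/\Z$ with $\dot\gamma=\nu(\gamma)$, for which $\{R=R_\rf(\gamma)\}$ is invariant and attracts every trajectory.
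\item[(b)] For every $p\in\cP$, there is a smooth field on $\SO$ that is tangent to $\cP$, vanishes only at $p$, and makes every trajectory converge to $p$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $N$ be a nilpotent Jordan block on $\R^4$ whose kernel is the line of real quaternions. The projective flow of $e^{tN}$ fixes only the identity of $\SO$, and every trajectory converges to the identity. Let $\chi_0$ be the body rate of this flow. With $R_e=R_\rf(\gamma)^\top R$, combine it with the feedforward term of \cite{source}:
\[
\omega=\nu R_e^\top\omega_\rf+\chi_0(R_e),\qquad\dot\gamma=\nu .
\]
Then $\dot R_e=R_e\,\chi_0(R_e)^\wedge$, which proves the claim.

(b) Any loop in $\Sph^2$ is null-homotopic, so $\omega_\rf$ extends to a nowhere-vanishing smooth field $W$ on $\SO$. Take a closed coordinate ball $B$ centered at $p$ in which $\cP$ is a diameter, and a smaller concentric closed ball $B_0$. Every forward trajectory that starts in some open neighborhood $O$ of $\cP\cup B_0$ meets $B_0$.

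Cover the complement of $O$ by the initial halves of finitely many compact flow boxes that miss $\cP\cup B_0$. As in \cite{wilson}, there are finitely many pairwise disjoint transverse discs such that every flow segment of every box meets one of them in its final half. To obtain them, treat the boxes in turn. Each segment meets the earlier discs finitely often, so it is crossed by a small disc that misses them, and finitely many such discs at distinct heights suffice.

An isotopy supported off $\cP\cup B_0$ moves all these discs into $B$. After transporting $W$ by it, every forward trajectory meets $B$. Now apply Lemma~\ref{lem:collapse}. The radial map $\kappa$ carries $\cP\setminus B$ onto $\cP\setminus\{p\}$, so the resulting field is tangent to $\cP$.
\end{proof}

Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering
\caption{Smooth simple closed paths that attract every initial state of some smooth time-invariant field.}
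\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{State space} & \textbf{Requirement on the path} & \textbf{Paths} & \textbf{Reference}\\
\midrule
$\R^n$ & positive progression & none & \cite{bhatia}\\
$\SO$ & Lyapunov stability & none & Remark~\ref{rem:stable}\\
$\SO$ & positive progression & exactly the unknotted ones & Theorem~\ref{thm:main}\\
$\SO$ & one stopping point allowed & all & Proposition~\ref{prop:around}(b)\\
$\SO\times\R/\Z$ & positive progression & all & Proposition~\ref{prop:around}(a)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

For a smooth simple closed attitude path with positive progression, a static $C^2$ singularity-free field on $\SO$ can converge from every attitude exactly when the path is unknotted. In that case the designer can give up Lyapunov stability in exchange for having no exceptional set, no virtual coordinate and uniformly bounded transients. For a knotted path, every such field has a recurrent trajectory at positive mean distance from the path.

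Three questions remain open here. We do not know whether the field of Proposition~\ref{prop:disc} can be made real analytic, or whether it can have an everywhere positive third body rate, as a spin-stabilized vehicle would require and as \eqref{eq:turn} allows. We also do not know whether Theorem~\ref{thm:measure} holds for flows that are merely continuous.

\begin{thebibliography}{99}

\bibitem{source} J. Bautista Villar, H. Garcia de Marina, Singularity-free guiding vector fields on SO(3) with designer-specified progression behavior, arXiv:2609.07269 (2026).

\bibitem{yao2021} W. Yao, H. G. de Marina, B. Lin, M. Cao, Singularity-free guiding vector field for robot navigation, IEEE Trans. Robot. 37 (2021) 1206--1221.

\bibitem{yao2023} W. Yao, B. Lin, B. D. O. Anderson, M. Cao, Topological analysis of vector-field guided path following on manifolds, IEEE Trans. Autom. Control 68 (2023) 1353--1368.

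\bibitem{bhatia} N. P. Bhatia, A. C. Lazer, G. P. Szeg\H{o}, On global weak attractors in dynamical systems, J. Math. Anal. Appl. 16 (1966) 544--552.

\bibitem{bhat} S. P. Bhat, D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, Syst. Control Lett. 39 (2000) 63--70.

\bibitem{bartelt} F. Bartelt, L. C. A. Pimenta, W. Yao, V. M. Gon\c{c}alves, Vector fields for path following on Lie groups with application in robot control, arXiv:2602.21450 (2026).

\bibitem{akhtar} A. Akhtar, Intrinsic path following on SO(3), arXiv:2610.04332 (2026).

\bibitem{mayhew} C. G. Mayhew, A. R. Teel, Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3), IEEE Trans. Autom. Control 58 (2013) 2730--2742.

\bibitem{morgan} J. W. Morgan, Non-singular Morse--Smale flows on 3-dimensional manifolds, Topology 18 (1979) 41--53.

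\bibitem{wada} M. Wada, Closed orbits of non-singular Morse--Smale flows on $S^3$, J. Math. Soc. Japan 41 (1989) 405--413.

\bibitem{wilson} F. W. Wilson, On the minimal sets of non-singular vector fields, Ann. of Math. 84 (1966) 529--536.

\bibitem{kuperberg} K. Kuperberg, A smooth counterexample to the Seifert conjecture, Ann. of Math. 140 (1994) 723--732.

\bibitem{barge} H. Barge, J. J. S\'anchez-Gabites, Knots and solenoids that cannot be attractors of self-homeomorphisms of $\R^3$, arXiv:1806.11151 (2018).

\bibitem{schwartzman} S. Schwartzman, Asymptotic cycles, Ann. of Math. 66 (1957) 270--284.

\bibitem{fried} D. Fried, The geometry of cross sections to flows, Topology 21 (1982) 353--371.

\bibitem{ghys} \'E. Ghys, Right-handed vector fields \& the Lorenz attractor, Jpn. J. Math. 4 (2009) 47--61.

\bibitem{gambaudo} J.-M. Gambaudo, \'E. Ghys, Commutators and diffeomorphisms of surfaces, Ergodic Theory Dynam. Systems 24 (2004) 1591--1617.

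\bibitem{calegari} D. Calegari, Universal circles for quasigeodesic flows, Geom. Topol. 10 (2006) 2271--2298.

\bibitem{frankel} S. Frankel, Coarse hyperbolicity and closed orbits for quasigeodesic flows, Ann. of Math. 188 (2018) 1--48.

\bibitem{bredon} G. E. Bredon, J. W. Wood, Non-orientable surfaces in orientable 3-manifolds, Invent. Math. 7 (1969) 83--110.

\bibitem{bonahon} F. Bonahon, Diff\'eotopies des espaces lenticulaires, Topology 22 (1983) 305--314.

\bibitem{afw} M. Aschenbrenner, S. Friedl, H. Wilton, 3-Manifold Groups, European Mathematical Society, 2015.

\bibitem{dahmani} F. Dahmani, Combination of convergence groups, Geom. Topol. 7 (2003) 933--963.

\bibitem{osinfill} D. V. Osin, Peripheral fillings of relatively hyperbolic groups, Invent. Math. 167 (2007) 295--326.

\bibitem{osin} D. V. Osin, Relatively hyperbolic groups: intrinsic geometry, algebraic properties, and algorithmic problems, Mem. Amer. Math. Soc. 179 (2006), no. 843.

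\bibitem{cf} D. Calegari, K. Fujiwara, Stable commutator length in word-hyperbolic groups, Groups Geom. Dyn. 4 (2010) 59--90.

\bibitem{bavard} C. Bavard, Longueur stable des commutateurs, Enseign. Math. 37 (1991) 109--150.

\bibitem{bh} M. R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, 1999.

\bibitem{walters} P. Walters, An Introduction to Ergodic Theory, Springer, 1982.

\bibitem{rolli} P. Rolli, Quasi-morphisms on free groups, arXiv:0911.4234 (2009).

\end{thebibliography}

\end{document}
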